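# Batch Size Schedules Beat Every Exponential Rate: Optimal Convergence in the Fokker–Planck Model of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the diffusion model of stochastic gradient descent (SGD) can reach its stationary law when the batch size or learning rate is scheduled. Dai and Zhu gave an exponential rate that deteriorates with the limiting batch size. We show that for almost every loss, in any dimension and for any limiting batch size, an arbitrarily small modulation of the schedule beats every exponential rate. We also prove lower bounds that hold for all schedules. For almost every one-dimensional or separable loss with tails $|w|^\alpha$, the bounds match. The optimal error is $\exp(-\Theta(t^{\alpha/(2-\alpha)}))$ for $1<\alpha<2$, doubly exponential for $\alpha=2$, and exactly zero after a finite time for $\alpha>2$.

## 1 Introduction

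Consider the minimization of a risk function $L:\mathbb R^d\to\mathbb R$ by mini-batch SGD,
$$w_{k+1}=w_k-\frac{\gamma_k}{M_k}\sum_{n\in B_k}\nabla L_n(w_k),$$
where $\gamma_k$ is the learning rate, $B_k$ is a batch of size $M_k$, and $\mathbb E L_n=L$. Keskar et al. [10] observed that large batches tend to stay in sharp minima.

Dai and Zhu [4] analyze this effect through a Fokker–Planck equation in which the learning rate and batch size vary with time and converge. Their Theorem 1 bounds the $\chi^2$ distance to the stationary law by an exponential whose rate is set by the limiting values. They conclude that large batches converge more slowly.

Their model allows any convergent schedule, so we ask how much the best schedule improves this rate. Our main finding is that **the limiting batch size and the barriers between minima typically impose no exponential speed limit**. For one-dimensional and separable losses we determine the true limit. Its order depends only on the growth of the loss at infinity.

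Section 2 sets up the model. Section 3 gives the fast schedules, and Section 4 gives the lower bounds. Section 5 discusses related work and Section 6 concludes. All proofs are in the Appendix.

## 2 SDE Modeling with a Time-Dependent Batch Size

### 2.1 Fokker–Planck Equation

With gradient covariance $\beta I$, the model of [4], following [13], is
$$dW(t)=-\nabla L(W(t))\,dt+\sqrt{2T(t)}\,dB(t),\qquad T(t)=\frac{\gamma(t)\beta}{2M(t)}.$$
A *schedule* is a deterministic, piecewise continuous function $T(t)$ that is bounded above and below by positive constants and has a limit $T_\infty$. It can be implemented through either $M$ or $\gamma$. The density of $W(t)$ solves
$$\partial_tp=\nabla\cdot(p\nabla L)+T(t)\Delta p,\tag{1}$$
and the target is $p_\infty\propto e^{-L/T_\infty}$. As in [4], the error is
$$\chi^2(t)=\int\frac{(p(w,t)-p_\infty(w))^2}{p_\infty(w)}\,dw .$$
The total variation distance satisfies $\mathrm{TV}(t)\le\chi(t)/2$. An initial law is *admissible* if it is a point mass or has finite $\chi^2$.

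### 2.2 Slow Modes

Let $A=-T_\infty\Delta+\nabla L\cdot\nabla$ on $L^2(p_\infty)$. Under the assumptions below, it has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\varphi_n$. The constant schedule started at $w_0$ gives
$$\chi^2(t)=\sum_{n\ge1}e^{-2\lambda_nt}\varphi_n(w_0)^2 .$$
If $L$ has several nondegenerate minima, $\lambda_1$ is exponentially small in the batch size.

To first order, a change in $T$ acts on the $n$th mode through the *coupling*
$$b_n=\int L\varphi_n\,p_\infty\,dw .$$
We will use this one scalar input to remove all the modes.

## 3 Convergence Properties of Optimized Schedules

### 3.1 Main Assumptions

Fix $\alpha>1$. We use two conditions.

- **(G)** $L$ is smooth, each of its derivatives grows at most polynomially, and for large $|w|$,
$$w\cdot\nabla L\ge c|w|^\alpha,\qquad |\nabla L|\le C|w|^{\alpha-1},\qquad|\nabla^2L|\le C(1+|w|^{\alpha-2}).$$
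- **(P)** $d=1$, $L$ is smooth, and $L(w)=a|w|^\alpha$ for large $|w|$, with $a>0$.

Condition (P) implies (G), which implies Assumptions (A.1)–(A.3) of [4]. Neither restricts the shape of $L$ on a bounded set. Weight decay corresponds to $\alpha=2$.

We next define "almost every loss". Let $h_1,h_2,\dots$ be the orthonormal Hermite functions on $\mathbb R^d$, ordered by degree. Given any base loss $L_0$ and any $\varepsilon>0$, put
$$L_\omega=L_0+\varepsilon\sum_{j\ge1}e^{-(\log j)^2}\omega_jh_j,\qquad \omega_j\ \text{independent and uniform on }[-1,1].\tag{2}$$
The perturbation is $O(\varepsilon)$ in every Schwartz seminorm.

### 3.2 Faster Than Every Exponential

Throughout, $T_\infty>0$ and $\delta>0$ are arbitrary. A schedule is *$\delta$-flat* if $|T(t)/T_\infty-1|\le\delta$ for all $t$.

**Theorem 1.** *Let $d\ge2$ and let $L_0$ satisfy (G). For almost every $\omega$ and every admissible initial law, there is a $\delta$-flat schedule for $L_\omega$ with*
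$$\chi^2(t)\le\exp\big(-t^{\,q-o(1)}\big),\qquad q=\frac{d\alpha}{(d-2)\alpha+2}>1 .$$

For weight decay, $q=d/(d-1)$. For one-dimensional and separable losses we obtain more.

**Theorem 2.** *Let $L_0$ satisfy (P). For almost every $\omega$ and every admissible initial law, there are a $\delta$-flat schedule for $L_\omega$ and $c>0$ such that for all large $t$,*
$$\chi^2(t)\le\begin{cases}\exp\big(-c\,t^{\alpha/(2-\alpha)}\big),&1<\alpha<2,\\ \exp(-e^{ct}),&\alpha=2,\\ 0,&\alpha>2.\end{cases}$$
*In any dimension, the same holds from every initial point for $L(w)=\sum_{i=1}^dL^{(i)}(s_iw_i)$. Here the $L^{(i)}$ are almost any such one-dimensional losses with a common $\alpha$, and $(s_1,\dots,s_d)$ is Lebesgue-almost any point of $(0,\infty)^d$.*

We make three remarks. First, for $\alpha>2$ the law becomes exactly $p_\infty$ at a finite time, whatever the number of sharp and flat minima. Second, $T_\infty$ and the barriers enter only through constants. These include the initial waiting time, which can be very long for a large batch. Third, the schedule depends on $L$ and on the initial law. A small-batch warm-up removes the dependence on the initial law.

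**Corollary 1.** *Let $L_0$ be as in Theorem 1 or 2, and let $T_0>T_\infty$. Write $\lambda(T_0)$ for the spectral gap of $L_\omega$ at constant temperature $T_0$. For almost every $\omega$ and each large horizon $t$, there is a schedule independent of the initial point $w_0$ such that*
$$\mathrm{TV}(t)\le C(w_0)\,e^{-(\lambda(T_0)-o(1))\,t}.$$

Thus the large-batch law can be reached at the small-batch rate.

### 3.3 Ingredients of the Proof

Put $\nu=d\alpha/(2\alpha-2)$, so that $\lambda_n\asymp n^{1/\nu}$. The cost of removing $N$ modes is governed by
$$D_N=\max_{1\le n\le N}\ \frac1{|b_n|}\prod_{1\le m\le N,\ m\ne n}\frac{\lambda_N}{|\lambda_n-\lambda_m|}.$$

**Lemma 1.** *Assume (G) and $\log D_N\le CN(\log 2N)^k$ for all $N$. For every admissible initial law there is a $\delta$-flat schedule such that, for large $t$:*

- *if $\nu>1$, then $\chi^2(t)\le\exp\big(-c\,t^{\nu/(\nu-1)}(\log t)^{-k/(\nu-1)}\big)$;*
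- *if $\nu=1$ and $k=0$, then $\chi^2(t)\le\exp(-e^{ct})$;*
- *if $\nu<1$, then $\chi^2(t)=0$.*

The main difficulty is to bound $D_N$. The same function $L$ determines both the eigenfunctions and the direction in which the schedule acts, so the couplings cannot be chosen freely. The next two lemmas concern $L_\omega$, with $L_0$ as in Theorem 1 or 2.

**Lemma 2.** *(a) If $d\ge2$, then almost surely, for all large $N$, $\min_{n\le N}(\lambda_{n+1}-\lambda_n)\ge e^{-2\log^3N}$.*

*(b) If $d=1$, then $\inf_n(\lambda_{n+1}^\nu-\lambda_n^\nu)>0$ for every $\omega$.*

**Lemma 3.** *Almost surely there is $C$ such that $|b_n|\ge e^{-Cn}$ for all $n\ge1$.*

All results of this section are proved in Appendix A.

## 4 Lower Bounds for All Schedules

**Theorem 3.** *Assume (G) and $W(0)=w_0$, and take any schedule.*

*(i) If $1<\alpha<2$, then $\mathrm{TV}(t)\ge\exp(-Ct^{\alpha/(2-\alpha)})$ for $t\ge1$.*

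*(ii) Suppose that for some $a>0$ and some unit vector $\mathbf e$ with $\mathbf e\cdot w_0\neq0$,*
$$|\mathbf e\cdot\nabla L(w)-a\,\mathbf e\cdot w|\le \frac{C}{1+(\mathbf e\cdot w)^2}\quad\text{for all }w.$$
*Then $\chi^2(t)\ge\exp(-Ct^2e^{2at})$ for $t\ge1$.*

*(iii) If $d=1$, $L$ is even and $w_0\ne0$, then $\mathrm{TV}(t)\ge e^{-(\lambda_1+o(1))t}$.*

*In (i) and (ii), the constants depend on the schedule only through $T_\infty$ and its upper and lower bounds.*

The proof is in Appendix B. Part (ii) applies to the losses of Theorem 2 with $\alpha=2$ whenever $w_0\ne0$. For the losses of that theorem we therefore have the following answer.

| Growth of the loss | Best possible $\chi^2(t)$ |
|---|---|
| $1<\alpha<2$ | $\exp(-\Theta(t^{\alpha/(2-\alpha)}))$ |
| $\alpha=2$, $w_0\neq0$ | $\exp(-e^{\Theta(t)})$ |
| $\alpha>2$ | $0$ after a finite time |

The three rows have a common interpretation. Gradient flow returns from distance $R$ in time of order $R^{2-\alpha}$, $\log R$ and $1$, respectively. Also, $p_\infty(|w|>R)=e^{-\Theta(R^\alpha)}$. So the optimal error is the stationary mass of the region from which gradient flow cannot return in time $\Theta(t)$.

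Part (iii) shows that "almost every" cannot be replaced by "every". For an exactly symmetric double well, no schedule improves the exponent $\lambda_1$. An arbitrarily small random perturbation removes this obstruction.

## 5 Related Work

The question comes from Theorem 1 of Dai and Zhu [4]. Ozgul et al. [16] show that learning rate decay can exponentially accelerate global optimization. Our problem is the different one of converging to a prescribed stationary law.

Cancelling the slowest mode by a choice of temperature is the strong Mpemba effect of Klich et al. [11], and Gal and Raz [7] achieve it with a precooling protocol. This gives a faster exponential rate. The shortcuts to equilibrium surveyed by Guéry-Odelin et al. [8] take finite time, but typically they vary the potential or use a harmonic one. Here the potential is fixed and may be nonconvex.

The closest mathematical results are those of Alabau-Boussouira, Cannarsa and Urbani on scalar bilinear control. In [1] they prove doubly exponential stabilization for a bounded control operator. They assume $\inf(\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n})>0$ and lower bounds on the couplings. In [2] they prove exact controllability for control operators dominated by $A^{1/2}$, assuming that the linearization is null controllable. They apply this to drift control of a one-dimensional Fokker–Planck equation.

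These results do not cover (1). Its control operator has the same order as $A$, and the gap condition fails for every $\alpha$. Moreover, $\sum1/\lambda_n=\infty$ unless $\nu<1$, so the classical moment method is unavailable in the remaining cases. We prove the needed spectral bounds for almost every loss and give matching lower bounds.

Several tools are borrowed. Lemma 1 combines the moment method of Fattorini and Russell [6], the alternation of control and decay of Lebeau and Robbiano [12], and the quadratic iteration of [1]. Step 2 in the proof of Lemma 2(a) is the argument of Combes, Germinet and Klein [3] for Minami's estimate [15]. Dietlein and Elgart [5] prove level-spacing bounds for other continuum random operators. Mason and Sigalotti [14] prove qualitative genericity results for couplings in quantum control.

## 6 Conclusion

For almost every loss, scheduling replaces the exponential rate of [4] by a superexponential one. For one-dimensional and separable losses, the optimal order is set by the tails of the loss.

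For nonseparable losses with $d\ge2$ we do not have a matching lower bound, and the optimal order remains open. The momentum model is also open. Our schedules use spectral information about $L$, so they describe the limits of the diffusion model and are not proposed as training algorithms.

## Appendix A: Proofs for Section 3

Dividing $L$ by $T_\infty$ and rescaling time, we assume $T_\infty=1$. Write $d\mu=p_\infty dw$. Unmarked norms and inner products of functions are those of $L^2(\mu)$. The constants $c,C>0$ may change from line to line.

### A.1 Proof of Lemma 1

**The controlled equation.** Write $T=1+u$ and $p=p_\infty(1+f)$, so that $\chi=\|f\|$. Since $\Delta p_\infty/p_\infty=AL$, equation (1) becomes the following equation on mean-zero functions:
$$\partial_tf=-Af+u\,AL+u\,\mathcal Bf,\qquad\langle\mathcal Bf,g\rangle=\int(f\nabla L-\nabla f)\cdot\nabla g\,d\mu .\tag{3}$$
Integration by parts gives
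$$\|f\nabla L\|^2=\int(2f\nabla f\cdot\nabla L+f^2\Delta L)\,d\mu,$$
and (G) gives $\Delta L\le\frac12|\nabla L|^2+C$. Together with the Poincaré inequality, these yield $|\langle\mathcal Bf,g\rangle|\le C_1\|\nabla f\|\|\nabla g\|$.

We may assume $\delta\le\min(1/2,1/(2C_1))$. For $|u|\le\delta$, the form of $A-u\mathcal B$ is bounded and coercive. Hence $\partial_tr=-Ar+u\mathcal Br+F$ has a unique variational solution, continuous in $L^2(\mu)$, and
$$\sup_t\|r\|^2+\int_0^\infty\|\nabla r\|^2dt\le C\Big(\|r(0)\|^2+\int_0^\infty\|A^{-1/2}F\|^2dt\Big).\tag{4}$$

The variational solution of (3) gives the law of $W$. Indeed, the difference $\varrho$ of the two densities solves (1), and $(1+|\nabla L|)|\varrho|$ is integrable over bounded time intervals. Kato's inequality with a spatial cutoff shows that $\int|\varrho|\,dw$ is nonincreasing, so $\varrho=0$.

**Removing $N$ modes.** Let $h=1/\lambda_N$, and let $\rho\le2$ be a smooth probability density supported in $(0,1)$. Set
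$$u(t)=\sum_{i=0}^{N-1}a_i\rho(t/h-i),\qquad \Pi(z)=\sum_{i=0}^{N-1}a_iz^i,\qquad z_n=e^{h\lambda_n}\in[1,e].$$
Let $g$ solve $\partial_tg=-Ag+u\,AL$ with $g(0)=f(0)$. Its $n$th coefficient vanishes at time $Nh$ exactly when
$$\lambda_nb_n\,h\,\Pi(z_n)\int_0^1e^{h\lambda_ns}\rho(s)\,ds=-\langle f(0),\varphi_n\rangle .$$
We impose this for $1\le n\le N$ by Lagrange interpolation. We have $|z_n-z_m|\ge h|\lambda_n-\lambda_m|$, and the coefficients of $\prod_{m\ne n}(z-z_m)$ have absolute sum at most $4^{N}$. Therefore $\sup|u|\le e^{CN}D_N\|f(0)\|$.

After time $Nh$, $g$ decays at rate at least $\lambda_N$. The remainder $r=f-g$ solves $\partial_tr=-Ar+u\mathcal Br+u\mathcal Bg$ with $r(0)=0$. Applying the energy estimate (4) to $g$ and then to $r$ gives
$$\sup_t\|r\|\le C\sup|u|\,\big(\|f(0)\|+\|u\|_{L^2(dt)}\big).$$
Put $K_N=e^{C_2N}D_N$ with $C_2$ large. If $\kappa:=K_N\|f(0)\|\le\delta$, we obtain
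$$\sup|u|\le\kappa,\qquad\sup_t\|f\|\le\kappa,\qquad\|f(Nh+s)\|\le\kappa e^{-\lambda_Ns}+\kappa^2\quad(s\ge0).\tag{5}$$

**Iteration.** Fix a large $\ell_0$. Run $u=0$ until a time $t_0$ with $\|f(t_0)\|\le e^{-\ell_0}$. This is also possible from a point mass, because the heat kernel $k_t$ of $A$ satisfies $\|k_t(w_0,\cdot)\|^2=k_{2t}(w_0,w_0)<\infty$.

Let $\ell_j=(3/2)^j\ell_0$. Let $N_j$ be the largest $N\le\ell_j$ with $2K_N\le e^{\ell_j/4}$, and put
$$t_{j+1}=t_j+2\ell_j/\lambda_{N_j}.$$
Suppose $\|f(t_j)\|\le e^{-\ell_j}$, and apply (5) from time $t_j$ with $N=N_j$. Then $\kappa\le\frac12e^{-3\ell_j/4}$, and at time $t_{j+1}$ we have $\lambda_Ns\ge\ell_j$. Hence $\|f(t_{j+1})\|\le e^{-\ell_{j+1}}$. By induction,
$$|u|,\ \chi\le e^{-3\ell_j/4}\quad\text{on }[t_j,t_{j+1}].$$
In particular, the schedule is $\delta$-flat and converges.

The hypothesis gives $N_j\ge c\ell_j/(\log\ell_j)^k$, so
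$$t_{j+1}-t_j\le C\ell_j^{1-1/\nu}(\log\ell_j)^{k/\nu}.$$
If $\nu>1$, summation gives the same bound for $t_{j+1}$. If $\nu=1$ and $k=0$, it gives $t_{j+1}\le C(j+1)$. These yield the first two rates. If $\nu<1$, the $t_j$ have a finite limit. In any case where the limit is finite, $f$ vanishes there by continuity, and we set $u=0$ afterwards. ∎

### A.2 Preliminaries for Lemmas 2 and 3

In A.2–A.5, constants are independent of $\omega$. In these subsections we use $d\mu=e^{-L}dw$ without normalizing. This changes $b_n$ by a factor bounded above and below.

Multiplication by $e^{-L/2}$ carries $A$ to
$$H=-\Delta+Q,\qquad Q=\tfrac14|\nabla L|^2-\tfrac12\Delta L,$$
on $L^2(dw)$, with eigenfunctions $\psi_n=e^{-L/2}\varphi_n$. Replacing $L$ by $L+V$ adds
$$\tfrac12AV+\tfrac14|\nabla V|^2\tag{6}$$
to $Q$.

By (G), $Q\asymp|w|^{2\alpha-2}$ at infinity, so Dirichlet–Neumann bracketing gives $\lambda_n\asymp n^{1/\nu}$ for $n\ge1$. This is uniform in $\omega$ by min–max, since the weights $e^{-L_\omega}$ are uniformly comparable. We use three further facts.

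**(F1)** Every unit vector $\psi$ in the span of $\psi_0,\dots,\psi_n$ has at least half its squared norm in the ball of radius $C\lambda_n^{1/(2\alpha-2)}$. This follows from $\int Q\psi^2dw\le\lambda_n$.

**(F2)** Suppose $\psi\in D(H)$ and $(H-\lambda)\psi=g$, with $g$ Schwartz and $\lambda\ge0$. Then each Schwartz seminorm of $\psi$ is at most $C(1+\lambda)^C$ times the sum of $\|\psi\|_{L^2(dw)}$ and a seminorm of $g$.

To see this, write $\langle w\rangle=(1+|w|^2)^{1/2}$, test the equation with $\min(\langle w\rangle,R)^{2k}\psi$, and let $R\to\infty$. In $L^2(dw)$ norms this gives
$$\|\langle w\rangle^{k+\alpha-1}\psi\|^2\le C(1+\lambda)\|\langle w\rangle^k\psi\|^2+C\|\langle w\rangle^kg\|^2 .$$
Induction bounds all moments. Interior elliptic estimates for $\Delta\psi=(Q-\lambda)\psi-g$ then bound all derivatives.

**(F3)** Each seminorm of $h_j$ is at most $Cj^C$. For every $k$, $|\int gh_j\,dw|$ is at most $j^{-k}$ times a seminorm of $g$. These are standard properties of Hermite functions.

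### A.3 Proof of Lemma 2(a)

**Step 1: perturbations of the loss that act with rank one.** Fix a loss $L$ in the family (2), and let $N$ be large. Since $\lambda_n\asymp n^{1/\nu}$, there is $N'\in(N,CN]$ with $\lambda_{N'+1}-\lambda_{N'}\ge1/N$. Let $P$ project onto $\psi_0,\dots,\psi_{N'}$, and put $v(w)=(\psi_k(w))_{k\le N'}$.

By (F1), the integral of $vv^\top$ over a ball of radius $N^C$ lies between $I/2$ and $I$. By Carathéodory's theorem it equals $\sum_{i=1}^rv_iv_i^\top$, where
$$r\le CN^2,\qquad v_i=\sqrt{\kappa_i}\,v(x_i),\qquad 0\le\kappa_i\le N^C.$$
Let $Z_i$ be $\kappa_i$ times a mollifier at $x_i$ of sufficiently small width $N^{-C}$. By (F2),
$$\|PZ_iP-v_iv_i^\top\|\le N^{-12},\qquad\sup|Z_i|\le N^{C}.$$

Let $\bar Z_i$ be the $\mu$-average of $Z_i$, and let $U_i$ be the mean-zero solution of $\frac12AU_i=Z_i-\bar Z_i$. The spectral gap and local elliptic estimates give $|U_i|\le N^C$ on any fixed ball. Outside a fixed ball, $A|w|^2=2w\cdot\nabla L-2d\ge1$. The weak maximum principle in $H^1(\mu)$ therefore gives $|U_i|\le N^C(1+|w|^2)$ everywhere. So the $j$th Hermite coefficient of $U_i$ is at most $N^Cj^C$.

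The entries of $P(AU_i)P$ are $\int U_iA^\dagger(\psi_k\psi_l)\,dw$, where $A^\dagger$ is the adjoint with respect to $dw$. By (F2) and (F3), the $j$th Hermite term of $U_i$ contributes at most $N^Cj^{-2}$ to each entry.

Truncate the Hermite series of $U_i$ at $J=N^{C_3}$, with $C_3$ a large integer. This gives $V_i\in\operatorname{span}(h_1,\dots,h_J)$, with coefficients at most $N^C$, such that
$$\big\|\tfrac12P(AV_i)P-v_iv_i^\top+\bar Z_iI\big\|\le2N^{-12}.\tag{7}$$
The constant $C_3$ does not depend on the chosen loss.

**Step 2: a matrix estimate.** Let $\eta=e^{-\log^3N}$. Let $S_0$ be any symmetric matrix, and put $S=S_0+\sum_i\xi_iv_iv_i^\top$, with $\xi_i$ independent and uniform on $[0,\eta]$. Let $Y$ count the eigenvalues of $S$ in an interval $\mathcal I$. Since $\sum v_iv_i^\top\ge I/2$,
$$Y\le2\sum_iv_i^\top\mathbf 1_{\mathcal I}(S)v_i.$$
Spectral averaging [17] states that, for any symmetric $S'$ and any vector $v$,
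$$\int_{\mathbb R}v^\top\mathbf 1_{\mathcal I}(S'+\xi vv^\top)v\,d\xi\le|\mathcal I|.$$
Thus $\mathbb EY\le2r|\mathcal I|/\eta$.

Let $Y_i$ be the count after resampling $\xi_i$. It has the law of $Y$ and is independent of $\xi_i$. By interlacing, $Y-1\le Y_i$. Averaging first over $\xi_i$ in the $i$th term gives
$$\mathbb E\,Y(Y-1)\le(2r|\mathcal I|/\eta)^2.$$
Every eigenvalue of $S$ is within $\eta$ of one of $S_0$. Hence $CN^9$ fixed intervals of length $2\eta N^{-8}$ capture every pair of eigenvalues at distance at most $\eta N^{-8}$. Such a pair therefore exists with probability at most $CN^9r^2N^{-16}\le CN^{-3}$.

**Step 3: return to the random loss.** Condition on $\omega_j$ for $j>J$. The coefficients of $h_1,\dots,h_J$ in (2) are uniform on a box with sides at least $e^{-C\log^2N}$. Partition it into boxes with sides between $\eta^{2/3}$ and $2\eta^{2/3}$. Fix one small box and apply Step 1 at its center $L$. Conditionally on this box, the loss is $L+X$ with $X$ uniform.

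Take the $\xi_i$ independent of $X$, and put $V=X+\sum_i\xi_iV_i$. The laws of $V$ and $X$ differ by at most $N^C\eta^{1/3}$ in total variation. The potential $\tilde Q$ given by (6) satisfies $\sup|\tilde Q|\le N^C\eta^{2/3}$. In $L^2(dw)$ we have
$$2|\langle P\psi,\tilde QP^\perp\psi\rangle|\le2N\sup|\tilde Q|^2\,\|P\psi\|^2+\frac1{2N}\|P^\perp\psi\|^2 .$$
By min–max and the gap at $N'$, the lowest $N'+1$ eigenvalues of $H+\tilde Q$ are within $N^C\eta^{4/3}$ of those of $P(H+\tilde Q)P$.

By (6) and (7), they agree with the eigenvalues of $S$ up to a common shift and an error $C\eta N^{-10}$. Here $S_0=P(H+\frac12AX)P$. Apply Step 2 conditionally on $X$. With probability at least $1-CN^{-3}$, all gaps among these eigenvalues exceed $\eta N^{-8}/2\ge\eta^2$.

By the total variation bound, the same holds for $L+X$. Average over the boxes and the remaining coefficients, and apply the Borel–Cantelli lemma. ∎

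### A.4 Proof of Lemma 2(b)

Under (P), there is $x_0>0$ such that $Q(x)\asymp xQ'(x)\asymp|x|^{2\alpha-2}$ for $|x|\ge x_0$. Let $\lambda$ be large and put $R=\lambda^{1/(2\alpha-2)}$. Let $\psi$ solve $\psi''=(Q-\lambda)\psi$ and decay at $+\infty$. We claim that
$$\int_0^\infty\psi^2dx\le\frac{CR}{\lambda}E(0),\qquad E=\psi'^2+\lambda\psi^2 .\tag{8}$$

Since $|E'|\le|Q|E/\sqrt\lambda$, we have $E\le CE(0)$ on $[0,x_0]$. The function $\tilde E=\psi'^2+(\lambda-Q)\psi^2$ satisfies $\tilde E'=-Q'\psi^2$ and tends to zero at infinity. Hence
$$\tilde E\le CE(0)\ \text{ on }[x_0,\infty),\qquad\int_{x_0}^\infty Q'\psi^2dx\le CE(0).$$
Let $x_1<x_2<x_3$ be the positive points where $Q$ equals $\lambda/2$, $2\lambda$ and $3\lambda$. They are all of order $R$, as is $x_3-x_2$. We treat three regions.

- On $[0,x_1]$, we have $\psi^2\le CE(0)/\lambda$.
- On $[x_1,x_3]$, we have $Q'\ge c\lambda/R$, so the integral of $\psi^2$ is at most $CRE(0)/\lambda$.
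- For $x\ge x_2$ and $y\ge0$, the maximum principle gives $|\psi(x+y)|\le e^{-\sqrt\lambda\,y}|\psi(x)|$. So the integral beyond $x_3$ is at most the integral over $[x_2,x_3]$.

This proves (8). The same bound holds on the negative half-line.

For $\lambda\in[\lambda_n,2\lambda_n]$, let $\psi_\pm$ be the solutions that decay at $\pm\infty$. Let $\theta_\pm(\lambda)$ be the polar angle of $(\sqrt{\lambda_n}\,\psi_\pm(0),\psi_\pm'(0))$. Integrating $(\psi'\partial_\lambda\psi-\psi\,\partial_\lambda\psi')'=\psi^2$ gives
$$\frac{d\theta_\pm}{d\lambda}=\pm\frac{\sqrt{\lambda_n}\int_{\mathbb R_\pm}\psi_\pm^2\,dx}{\lambda_n\psi_\pm(0)^2+\psi_\pm'(0)^2}.$$
By (8), $\theta_+-\theta_-$ is strictly increasing with derivative at most $CR/\sqrt{\lambda_n}\le C\lambda_n^{\nu-1}$. It lies in $\pi\mathbb Z$ exactly at eigenvalues. Therefore
$$\lambda_{n+1}-\lambda_n\ge\min(\lambda_n,c\lambda_n^{1-\nu}),$$
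which proves the claim for large $n$. The remaining gaps are positive because eigenvalues on the line are simple. ∎

### A.5 Proof of Lemma 3

**Step 1: the derivative of a coupling.** Suppose $\lambda=\lambda_n$ is simple, and write $\varphi=\varphi_n$ and $b=b_n$. Replace $L$ by $L+sV$ with $V$ Schwartz. By (6) and analytic perturbation theory [9], the eigenpair is analytic in $s$. Dots denote derivatives at $s=0$.

Let $F\perp\varphi$ solve $(A-\lambda)F=L-b\varphi$. Differentiate the definition of $b$, the normalization of $\varphi$, and the weak eigenvalue equation tested against $F$. This gives
$$\dot b=\langle V(1-L),\varphi\rangle+\langle L,\dot\varphi\rangle,\qquad\langle\varphi,\dot\varphi\rangle=\tfrac12\langle V,\varphi^2\rangle,$$
$$\langle L-b\varphi,\dot\varphi\rangle=\int V(\nabla\varphi\cdot\nabla F-\lambda\varphi F)\,d\mu .$$
Combining these identities,
$$\dot b=\int V\,\Gamma\,dw,\qquad\Gamma=\Big(\varphi+\nabla\varphi\cdot\nabla F-\varphi\,AF-\tfrac b2\varphi^2\Big)e^{-L}.\tag{9}$$
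By (F2), $\Gamma$ is a Schwartz function. Its seminorms are polynomially bounded in $n$ and in the inverse distance from $\lambda_n$ to the other eigenvalues.

**Step 2: a coupling and its derivative cannot both be small.** Integrate $\Gamma$ against $V_\tau=\min(\varphi_+/\tau,1)$. Integration by parts gives
$$\int V_\tau\Gamma\,dw=\langle V_\tau,\varphi\rangle-\int\varphi\,\nabla V_\tau\cdot\nabla F\,d\mu-\tfrac b2\langle V_\tau,\varphi^2\rangle .$$
Since $|\varphi\nabla V_\tau|\le|\nabla\varphi|\mathbf 1_{\{0<\varphi<\tau\}}$, the middle term tends to zero as $\tau\downarrow0$. Because $\varphi$ has mean zero, we obtain
$$|b_n|+2\|\Gamma\|_{L^1(dw)}\ge\|\varphi_n\|_{L^1(\mu)}.\tag{10}$$

If $b_n=0$, then $\Gamma\neq0$, so $\partial b_n/\partial\omega_j\neq0$ for some $j$. Such zeros are isolated on each line in direction $j$. By Fubini's theorem and Lemma 2, almost surely $b_n\ne0$ for all $n$.

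**Step 3: a quantitative version.** Let $n$ be large and put $\Xi=e^{\sqrt n}$. We first show that
$$\|\varphi_n\|_{L^1(\mu)}=\int|\psi_n|e^{-L/2}dw\ge\Xi^{-C}.$$
For $d\ge2$, we have $L\le Cn^{1/d}\le C\sqrt n$ on the ball in (F1), and $\sup|\psi_n|\le n^C$. This gives the bound. For $d=1$, (8) gives $|\psi_n(0)|+|\psi_n'(0)|\ge n^{-C}$. Since $|\psi_n'|,|\psi_n''|\le n^C$, it follows that $\int_0^1|\psi_n|\ge n^{-C}$.

Fix a large constant $K$. Call $\omega$ *bad* if $|b_n|\le e^{-Kn}$ and $\lambda_n$ is at distance at least $\Xi^{-1}$ from the other eigenvalues. At a bad point, (10) gives $\|\Gamma\|_{L^1}\ge\Xi^{-C}$. By (F3), the $j$th term of the Hermite series of $\Gamma$ has $L^1$ norm at most $\Xi^Cj^{-2}$. Hence
$$\Big|\int h_j\Gamma\,dw\Big|\ge\Xi^{-C}\quad\text{for some }j\le\Xi^C.\tag{11}$$

Fix $j\le\Xi^C$, and vary only the coefficient $s$ of $h_j$ in (2). Around a bad point, (6) and the eigenvalue separation show that $b_n(s)$ is analytic and bounded on a complex disc of radius $\Xi^{-C}$. If (11) holds there for this $j$, Cauchy's estimates give $|b_n'(s)|\ge\Xi^{-C}$ on a real neighborhood of radius $\Xi^{-C}$, after enlarging $C$.

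Cut the range of $s$ into at most $\Xi^C$ intervals of that length. On each interval containing such a bad point, $b_n$ is monotone with derivative at least $\Xi^{-C}$ in absolute value. These bad points therefore have total measure at most $\Xi^Ce^{-Kn}$.

The range of $s$ has length $2\varepsilon e^{-(\log j)^2}\ge e^{-Cn}$. Summing over $j$, the probability of a bad point is at most $e^{(C-K)n}$, with $C$ independent of $K$. Take $K=C+1$. The Borel–Cantelli lemma and Lemma 2 give $|b_n|>e^{-Kn}$ for all large $n$, almost surely. Step 2 covers the remaining $n$. ∎

### A.6 Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** Lemmas 2(a) and 3 give $\log D_N\le CN(\log 2N)^3$. For $d\ge2$ we have $\nu>1$ and $\nu/(\nu-1)=q$. Apply Lemma 1. ∎

**Theorem 2.** We treat both statements together, with $\nu=\alpha/(2\alpha-2)$. For a separable loss and a point mass, the coordinates remain independent, and
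$$1+\chi^2=\prod_i(1+\|f_i\|^2).$$
The vector $(f_1,\dots,f_d)$ solves the direct sum of $d$ equations of the form (3), with a common control. The proof of Lemma 1 applies unchanged to this direct sum.

Let $\lambda_n$ now enumerate the union of the $d$ positive spectra, and put $y_n=\lambda_n^\nu\asymp n$. Scaling by $s_i$ leaves the couplings unchanged and multiplies the $i$th family of $y$-values by $s_i^{2\nu}$. Each family is uniformly separated by Lemma 2(b).

For two unscaled families $y'$ and $y''$, the set of $r>0$ with $|ry'_n-y''_m|<(nm)^{-2}$ has measure at most $C(nm)^{-2}$. By the Borel–Cantelli lemma, for almost every $(s_i)$ we have $|y_n-y_m|\ge cN^{-4}$ for all distinct $n,m\le N$.

Since $1/\nu-1<1$,
$$\frac{|\lambda_n-\lambda_m|}{\lambda_N}\ge c\,\frac{|y_n-y_m|}N\Big(\frac{\max(y_n,y_m)}N\Big)^{1/\nu-1}\ge c\,\frac{|y_n-y_m|}N\cdot\frac mN .$$
For fixed $n$ and $k>2d$, the $k$th smallest distance $|y_n-y_m|$ is at least $ck$. The product over $m\ne n$ is therefore at least
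$$c^NN^{-C}(N!/N^N)^2\ge e^{-CN}.$$
With Lemma 3, this gives $\log D_N\le CN$. Apply Lemma 1 with $k=0$. The cases $\nu>1$, $\nu=1$ and $\nu<1$ correspond to $\alpha<2$, $\alpha=2$ and $\alpha>2$. In the first case, $\nu/(\nu-1)=\alpha/(2-\alpha)$. ∎

**Corollary 1.** Choose $T_0>T_1>\dots>T_k=T_\infty$ with $T_{i-1}<2T_i$. The Gibbs law at $T_{i-1}$ has finite $\chi^2$ with respect to the one at $T_i$. Almost surely, Theorem 1 or 2 applies at every $T_i$.

Thus there is $q'>1$ such that, for large $s$, each transition between consecutive Gibbs laws can be made in time $s$ with error at most $e^{-s^{q'}}$. Take $s=t^\theta$ with $1/q'<\theta<1$. Run at $T_0$ for time $t-ks$, and then run the $k$ transitions. Markov evolution contracts total variation, so
$$\mathrm{TV}(t)\le C(w_0)e^{-\lambda(T_0)(t-ks)}+ke^{-t^{\theta q'}}.\qquad∎$$

## Appendix B: Proofs for Section 4

Let $\mathcal G_s=T(s)\Delta-\nabla L\cdot\nabla$, and let $T_-\le T(s)\le T_+$ with $T_->0$.

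### B.1 Proof of Theorem 3(i)

Put $F(s,w)=\exp\big(|w|^2/(4T_+(1+s))\big)$. Since $w\cdot\nabla L\ge-C$, direct computation gives $(\partial_s+\mathcal G_s)F\le CF/(1+s)$. Itô's formula, localization and Markov's inequality yield
$$\mathbb P(|W(t)|>R)\le C(1+t)^C\exp\Big(-\frac{R^2}{4T_+(1+t)}\Big).$$
On the other hand, $p_\infty(|w|>R)\ge e^{-CR^\alpha}$ for $R\ge1$.

Take $R=K(1+t)^{1/(2-\alpha)}$, so that $R^2/(1+t)=K^{2-\alpha}R^\alpha$. For large $K$, the first probability is at most half of the second. Hence $\mathrm{TV}(t)\ge\frac12e^{-CR^\alpha}$. ∎

### B.2 Proof of Theorem 3(ii)

Write $x=\mathbf e\cdot w$ and $r(w)=\mathbf e\cdot\nabla L-ax$. Choose $\Psi(x)=C\arctan x$ with $2T_-\Psi'\ge|r|$. For fixed $t$ and $z\ne0$, put
$$\zeta(s)=ze^{-a(t-s)},\qquad F_\pm(s,w)=\exp\big(\zeta(s)x\pm\operatorname{sgn}(z)\Psi(x)\big).$$
Since $x\Psi'$, $\Psi'$, $\Psi''$ and $r$ are bounded,
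$$\frac{(\partial_s+\mathcal G_s)F_\pm}{F_\pm}=T\zeta^2+\big(\pm2T|\zeta|\Psi'-r\zeta\big)+O(1),$$
uniformly in $z$. The middle term is nonnegative for $F_+$ and nonpositive for $F_-$.

The process $\mathbf e\cdot W$ has Gaussian tails, so we may take expectations in Itô's formula. For $m_t(z)=\mathbb E\exp(z\,\mathbf e\cdot W(t))$, Gronwall's inequality and the boundedness of $\Psi$ give
$$\log m_t(z)=ze^{-at}\,\mathbf e\cdot w_0+\int_0^tT\zeta^2ds+O(1+t).$$
The integral is even in $z$.

The hypothesis also gives $L(w)=ax^2/2+L(w-x\mathbf e)+O(1)$. So the corresponding transform of $p_\infty$ satisfies
$$\log m_\infty(z)=T_\infty z^2/(2a)+O(1).$$

Take $|z|=K(1+t)e^{at}$ with $K$ large. The values of $m_t/m_\infty$ at $z$ and $-z$ then differ by a factor greater than $3$. For one choice of sign, $|m_t(z)/m_\infty(z)-1|\ge1/2$. By the Cauchy–Schwarz inequality,
$$\chi^2(t)\ge\frac{(m_t(z)-m_\infty(z))^2}{m_\infty(2z)}\ge c\,e^{-T_\infty z^2/a}.\qquad∎$$

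### B.3 Proof of Theorem 3(iii)

Assume $w_0>0$, and let $\tau$ be the hitting time of $0$. By symmetry after time $\tau$,
$$\mathrm{TV}(t)\ge\mathbb P(W(t)>0)-\tfrac12=\tfrac12\mathbb P(\tau>t).$$
For $R>w_0$, let $g>0$ be the principal Dirichlet eigenfunction of $A$ on $(0,R)$, with eigenvalue $\lambda^R$. Since $\varphi_1$ is odd and vanishes only at $0$, we have $\lambda^R\downarrow\lambda_1$ as $R\to\infty$.

The eigenvalue equation gives $|g''|\le C(g+|g'|)$. Fix $\kappa>0$. For all large $s$,
$$\frac{\mathcal G_sg^{1+\kappa}}{(1+\kappa)g^{1+\kappa}}\ge-\lambda^R-C|T(s)-T_\infty|\Big(1+\frac{|g'|}g\Big)+\kappa T_-\frac{g'^2}{g^2}\ge-\lambda^R-\kappa .$$
The process stays in $(0,R)$ up to any fixed time with positive probability. Applying Itô's formula from a large fixed time until exit from $(0,R)$ gives
$$\mathbb P(\tau>t)\ge c\,e^{-(1+\kappa)(\lambda^R+\kappa)t}.$$
Letting $\kappa\downarrow0$ and $R\to\infty$ in the exponent proves the claim. ∎
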